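# A SHORT PROOF OF THE CHARACTERIZATION OF ASYMPTOTICALLY WELL BEHAVED CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** Auslender and Crouzeix characterized the proper closed convex functions whose stationary sequences are all minimizing, by means of two slopes measured on each level above the infimum. We derive their theorem from the projection onto a closed convex set and the intermediate value theorem, without multiplier rules or subdifferential calculus. The proof is valid in any real Hilbert space and does not need their relative interior assumption. It also yields the monotonicity of the two slopes.

## I INTRODUCTION

Let $f$ be a proper closed convex function on a real Hilbert space $H$, for instance $\mathbb R^N$, and let $m=\inf f\ge-\infty$. An algorithm for minimizing $f$ is commonly stopped when it meets a small subgradient. Along an unbounded sequence this test can mislead. For Rockafellar's function, equal to $x_2^2/x_1$ when $x_1>0$, the gradient at $(n^2,n)$ tends to $0$, although the value there is $1$ and $m=0$. This led Auslender and Crouzeix [3] to the class $\mathcal F$ of functions such that, for all sequences $\{x_n\}$, $\{c_n\}$,

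$$c_n\in\partial f(x_n),\quad \|c_n\|\to0\quad\Longrightarrow\quad f(x_n)\to m. \tag{1.1}$$

Their main result [3, Theorem 2.2] states that $f\in\mathcal F$ if and only if either of two slopes $r(\lambda)$, $k(\lambda)$ is positive at every level $\lambda>m$. It is proved for $H=\mathbb R^N$ under the assumption

$$S_\lambda(f)=\{x:f(x)\le\lambda\}\subset \operatorname{ri}(\operatorname{dom}f)\qquad\forall\lambda>m. \tag{1.2}$$

The difficulty is to pass from a point above the level $\lambda$ to a point lying exactly on that level and carrying a suitable subgradient. The earlier arguments known to us do this in three ways.

- In [3], following [2], the point is projected onto $S_\lambda(f)$. The subgradient comes from the formula for the normal cone to a level set, that is, from a multiplier rule (see [10, Sections 23 and 28]). The proof then goes through an error bound constant $\ell(\lambda)$.
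- Azé and Corvellec [5] compare slopes above and on a level in Banach spaces, within a theory based on Ekeland's principle (see also [9, Proposition 12]). This comparison gives the characterization by $r$.
- One may follow the proximal path and solve $f(\operatorname{prox}_{tf}x)=\lambda$ for $t$. This requires the continuity and the limits of the left side. See Beck [6, Chapter 6] and Friedlander, Goodwin and Hoheisel [8], where the link between proximal points and projections onto the epigraph is also described.

The theory was developed further in [1] and [4, Chapter 4]. As we recall them, these works remove (1.2) and still rely on the multiplier rule; we have not re-examined their proofs. We claim no priority for the removal of (1.2), and our contribution is the proof.

The idea is to move a point down a vertical line and to project it onto the epigraph. The level reached is then a coordinate of a projection, so its continuity is automatic. When this level equals $\lambda$, the inequality characterizing the projection is the required subgradient inequality.

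Section II contains the proof, and Section III applies it to stopping rules. We write $\langle\cdot,\cdot\rangle$ for the inner product, set $\inf\emptyset=+\infty$, and always take $\lambda$ real. The only result we quote is the projection theorem [7, Theorem 5.2 and Proposition 5.3]: if $E$ is a nonempty closed convex subset of a real Hilbert space, each point $p$ has a unique nearest point $Pp$ in $E$, the map $P$ is $1$-Lipschitz, and

$$\langle p-Pp,\;q-Pp\rangle\le0\qquad\forall q\in E. \tag{1.3}$$

## II CHARACTERIZATIONS

The directional derivative of $f$ at $y\in\operatorname{dom}f$ is

$$f'(y;u)=\inf_{\tau>0}\frac{f(y+\tau u)-f(y)}{\tau}.$$

For $\lambda>m$, the slopes introduced in [3] are

$$r(\lambda)=\inf\{\|d\| : f(y)=\lambda,\ d\in\partial f(y)\},$$

$$k(\lambda)=\inf\{f'(y;d/\|d\|) : f(y)=\lambda,\ d\in\partial f(y)\}.$$

Here $d\ne0$, since $y$ is not a minimizer. The subgradient inequality gives $f'(y;d/\|d\|)\ge\|d\|$, so that

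$$r(\lambda)\le k(\lambda). \tag{2.1}$$

**Lemma 2.1** *If $m<\lambda<f(x)<+\infty$, there exist $y\neq x$ and $t>0$ such that $f(y)=\lambda$ and $(x-y)/t\in\partial f(y)$.*

**Proof** For $s\in\mathbb R$, let $(y_s,h(s))$ be the projection of $(x,s)$ onto the closed convex set $\operatorname{epi}f\subset H\times\mathbb R$. The function $h$ is continuous, and $h(f(x))=f(x)>\lambda$. Fix $w$ with $f(w)<\lambda$. For all sufficiently negative $s$,

$$(h(s)-s)^2\le\|x-w\|^2+(f(w)-s)^2<(\lambda-s)^2 .$$

The first inequality holds because $(w,f(w))\in\operatorname{epi}f$, and the second because $(\lambda-s)^2-(f(w)-s)^2\to+\infty$ as $s\to-\infty$. Hence $h(s)<\lambda$ for these $s$, and the intermediate value theorem provides an $s$ with $h(s)=\lambda$.

Put $y=y_s$ and $t=\lambda-s$. Then $f(y)\le\lambda$, so $y\ne x$, and (1.3) with $q=(z,f(z))$ reads

$$\langle x-y,\;z-y\rangle\le t\,(f(z)-\lambda)\qquad\forall z\in\operatorname{dom}f. \tag{2.2}$$

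Taking $z=x$ gives $t>0$. Taking $z=y$ then gives $f(y)=\lambda$. Thus (2.2) says that $(x-y)/t\in\partial f(y)$. □

**Theorem 2.2** *For a proper closed convex function $f$ on a real Hilbert space, the following are equivalent:*

1) $f\in\mathcal F$;

2) $r(\lambda)>0$ *for every* $\lambda>m$;

3) $k(\lambda)>0$ *for every* $\lambda>m$.

**Proof** 1) ⇒ 2). If $r(\lambda)=0$, there are $c_n\in\partial f(x_n)$ with $\|c_n\|\to0$ and $f(x_n)=\lambda>m$, so (1.1) fails.

2) ⇒ 3). This is (2.1).

3) ⇒ 1). Let $c\in\partial f(x)$ with $f(x)>\lambda>m$, and take $y$ from Lemma 2.1. The definitions of $k$, of $f'$ and of $\partial f(x)$ give, in this order,

$$k(\lambda)\le f'\Big(y;\frac{x-y}{\|x-y\|}\Big)\le\frac{f(x)-f(y)}{\|x-y\|}\le\|c\|. \tag{2.3}$$

So $c\in\partial f(x)$ and $\|c\|<k(\lambda)$ force $f(x)\le\lambda$. If $c_n\in\partial f(x_n)$ and $\|c_n\|\to0$, it follows that $\limsup f(x_n)\le\lambda$ for every $\lambda>m$. Therefore $f(x_n)\to m$. □

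**Remark** The conclusion of Lemma 2.1 is classical, and estimates of the type (2.3) occur in the proofs of Lemma 2.1 and Proposition 2.6 of [3]. The simplification lies in the proof of the lemma, which replaces the multiplier rule, and in applying (2.3) directly, without $\ell$. In particular, we never need to exclude a zero multiplier by a constraint qualification, to compute the subdifferential of a sum, or to know that $f'(y;\cdot)$ is the support function of $\partial f(y)$.

The proof of the theorem is complete. Two further results of [3] follow from (2.3), which was derived without using 3). The first is Proposition 2.8 of that paper, obtained there through a study of the support functions of the level sets.

**Proposition 2.3** *If $m<\lambda<\lambda'$, then $r(\lambda)\le k(\lambda)\le r(\lambda')\le k(\lambda')$. Hence $r$ and $k$ are nondecreasing on $(m,+\infty)$.*

**Proof** In (2.3), take the infimum over all $x,c$ with $f(x)=\lambda'$ and $c\in\partial f(x)$. Then use (2.1). □

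The second is Lemma 2.1 of [3]. It concerns the error bound constant

$$\ell(\lambda)=\inf\left\{\frac{f(x)-\lambda}{\operatorname{dist}(x,S_\lambda(f))} : f(x)>\lambda\right\}.$$

**Proposition 2.4** *For every $\lambda>m$ we have $k(\lambda)=\ell(\lambda)$.*

**Proof** Let $\lambda<f(x)<+\infty$ and take $y$ from Lemma 2.1. The first two inequalities of (2.3) do not involve $c$, and $\|x-y\|\ge\operatorname{dist}(x,S_\lambda(f))$. Hence $k(\lambda)\le\ell(\lambda)$.

For the converse we argue as in [3]. Let $f(y)=\lambda$, $d\in\partial f(y)$ and $u=d/\|d\|$. Every $z\in S_\lambda(f)$ satisfies $\langle u,z-y\rangle\le0$. So for $\tau>0$ the point $y+\tau u$ is at distance exactly $\tau$ from $S_\lambda(f)$, and

$$\ell(\lambda)\le \frac{f(y+\tau u)-f(y)}{\tau}.$$

Taking the infimum over $\tau$, $y$ and $d$ gives $\ell(\lambda)\le k(\lambda)$. □

## III APPLICATION TO STOPPING RULES

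Algorithms often provide only an approximate subgradient. For $\varepsilon\ge0$, we write $c\in\partial_\varepsilon f(x)$ if $f(z)\ge f(x)+\langle c,z-x\rangle-\varepsilon$ for all $z$. Proposition 2.1 of [3] shows, by means of the Brøndsted–Rockafellar theorem, that such vectors may be used in (1.1). Lemma 2.1 gives this directly, with an explicit bound.

**Proposition 3.1** *Let $\lambda>m$, $c\in\partial_\varepsilon f(x)$ and $\|c\|<k(\lambda)$. Then, with the convention $\|c\|/\infty=0$,*

$$f(x)\le\lambda+\frac{\varepsilon}{1-\|c\|/k(\lambda)}. \tag{3.1}$$

*Consequently, if $f\in\mathcal F$, $c_n\in\partial_{\varepsilon_n}f(x_n)$, $\|c_n\|\to0$ and $\varepsilon_n\to0$, then $f(x_n)\to m$.*

**Proof** The value $f(x)$ is finite, and we may suppose that $f(x)>\lambda$. With $y$ from Lemma 2.1, the first two inequalities of (2.3) show that $k(\lambda)$ is finite and that $\|x-y\|\le(f(x)-\lambda)/k(\lambda)$. Therefore

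$$f(x)-\lambda\le\|c\|\,\|x-y\|+\varepsilon\le\frac{\|c\|}{k(\lambda)}\,(f(x)-\lambda)+\varepsilon,$$

which is (3.1). If $f\in\mathcal F$, then $k(\lambda)>0$ for every $\lambda>m$ by Theorem 2.2. Thus (3.1) applies for large $n$ and gives $\limsup f(x_n)\le\lambda$ for every such $\lambda$. □
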